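# Dimension-free Local Correction of Linear Separators and Lower Bounds under Tsybakov Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsybakov noise condition (TNC) for homogeneous linear separators has a pointwise form and an averaged form. Under the pointwise form, the Bayes label of a given point can be found by requesting it repeatedly. Under the averaged form, the label of that point may be a fair coin. We show that synthesized queries erase this difference. For the uniform distribution on the unit ball and the averaged TNC with exponent $\alpha$, the Bayes label of any point of margin $\epsilon$ can be recovered from $\widetilde O(\epsilon^{-2\alpha/(1-\alpha)})$ queries. The bound does not involve the dimension $d$, and the algorithm needs no noise parameter. The main step is geometric: a random section of polylogarithmic dimension inherits the TNC.

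We also prove that this cost is optimal up to polylogarithmic factors, and that stream-based selective sampling cannot approach it. Unless the stream is longer than $\exp(d^{\Omega(1)})$, a single Bayes label costs $d^{1-o(1)}$ times as much, which is essentially the cost of learning the whole separator.

## 1 Introduction

Wang and Singh (2016) study active learning of linear separators under two noise conditions. Their upper bounds assume an *averaged* TNC, in which the excess risk of a separator grows with its angle to the Bayes classifier. Their lower bound for query synthesis assumes a *pointwise* TNC, in which the label bias of a point grows with its margin. Their Proposition 2 passes from the pointwise condition to the averaged one.

We ask whether one can go back. The pointwise condition makes learning local: to decide one point, it is enough to query that point, at a cost unrelated to the dimension. The averaged condition allows all informative labels to lie in a small unknown set far from the point of interest. Must one then learn all $d$ coordinates of the separator in order to decide one label?

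The answer depends on the query scenario. Write $p=\alpha/(1-\alpha)$. For a fixed, sufficiently small TNC constant, and up to polylogarithmic factors, the Bayes label of a given point of margin $\epsilon$ has the following cost.

| Noise condition | Scenario | Labels | Source |
|---|---|---|---|
| pointwise | query synthesis | $\epsilon^{-2p}$ | majority vote |
| averaged | either | at most $d\,\epsilon^{-2p}$ | margin-based learning |
| averaged | query synthesis | $\epsilon^{-2p}$, tight | Theorems 1 and 3 |
| averaged | stream of length at most $\exp(d^{o(1)})$ | at least $d^{1-o(1)}\epsilon^{-2p}$ | Theorem 4 |

Our algorithm also estimates the angle between any given classifier and the Bayes classifier, to relative error one percent plus an additive $\epsilon$, at the same cost.

## 2 Related work

Margin-based algorithms learn a separator under the averaged TNC with a number of labels roughly linear in $d$ (Balcan, Broder, and Zhang 2007; Balcan and Long 2013). Zhang and Chaudhuri (2014) and Wang and Singh (2016) adapt to the noise level. These results give the second row of the table, the best earlier bound we know for our problem. Pointwise conditions are used by Castro and Nowak (2008) and Zhang and Li (2021). Our algorithm borrows margin-based localization, and it removes noise by repeated queries as in Kääriäinen (2006) and Hanneke and Yang (2015).

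Recovering one value of a corrupted function is the self-correction problem of Blum, Luby, and Rubinfeld (1993). Restriction to a random subspace or subcube through the point is a standard device there; see, for example, Amireddy et al. (2024). Dimension-free query bounds are known for testing halfspaces (Matulef et al. 2010) and for tolerant testing of low-dimensional functions (De, Mossel, and Neeman 2021). They concern the distance to a function class and do not give TNC rates. Backurs, Blum, and Gupta (2020) study prediction at one point for Lipschitz classes.

Raz (1999) and Klartag and Regev (2011) show that a random subspace samples a *fixed* set accurately. Our Lemma 3 follows the hypercontractive method of the latter paper. We need accuracy for all halfspaces of the subspace, including those chosen after it is drawn. Lemmas 1 and 2 supply this step.

Synthesized queries are known to beat pools for testing halfspaces (Balcan et al. 2012) and for learning strongly biased halfspaces (Diakonikolas, Kane, and Ma 2024). Sharma (2026) studies when large pools can replace them. Our stream lower bound uses moment matching along a hidden direction (Diakonikolas, Kane, and Stewart 2017). Diakonikolas et al. (2022) applied that technique to statistical query learning with a linear Bayes classifier.

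## 3 Problem setup and notations

The marginal $P_X$ is uniform on the unit ball of $\mathbb R^d$, $d\ge2$, and labels lie in $\{\pm1\}$. Let $f(x)=\mathbb E[Y\mid X=x]$. As in Wang and Singh (2016), the Bayes classifier is linear throughout: $f(x)\,(w^*\cdot x)\ge0$ for all $x$, for some unit vector $w^*$. We write $\theta(\cdot,\cdot)$ for the angle between nonzero vectors and $\varphi(x,w^*)=\pi/2-\theta(x,w^*)$ for the signed margin of $x$. The excess risk of $w\neq0$ is
$$R(w)=\mathbb E\big[|f(X)|\,\mathbf 1\{(w\cdot X)(w^*\cdot X)<0\}\big].$$

A radial bijection carries the uniform distribution on the open ball to $N(0,I_d)$. It preserves margins and homogeneous halfspaces. **We therefore take $X\sim N(0,I_d)$ from now on.** All functions are Borel. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Tsybakov noise conditions.** Let $\alpha\in[0,1)$ and $p=\alpha/(1-\alpha)$. The averaged TNC is
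$$R(w)\ge\mu\,\theta(w,w^*)^{1+p}\quad\text{for all }w, \tag{1}$$
and the pointwise TNC is
$$|f(x)|\ge2\mu_0\,|\varphi(x,w^*)|^{p}\quad\text{for all }x. \tag{2}$$
For $\alpha>0$, neither implies the other with a dimension-free constant. The proof is in Appendix D.

**Proposition 1.** *(a) For each $\varphi_0\in(0,1)$, condition (1) can hold with $\mu=\varphi_0/\pi^{2+p}$ while $f=0$ at every point of absolute margin above $\varphi_0$.*

*(b) For $\alpha>0$, condition (2) can hold with $\mu_0=\frac12(2/\pi)^p$ while (1) fails for all $\mu>C_\alpha d^{-p/2}$.*

By (b), the constant in Proposition 2 of Wang and Singh (2016) has to depend on $d$. We do not use that proposition or its consequences.

**Query scenarios.** A *query synthesis* algorithm requests labels at points of its choice. A *stream-based* algorithm sees independent points from $P_X$ one at a time and may request the label of the current point. Each request returns a fresh draw from $P_{Y|X}$.

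**Local correction.** The algorithm receives a unit vector $u$ and a number $\epsilon$. It must output $\operatorname{sgn}(w^*\cdot u)$ whenever $|\varphi(u,w^*)|\ge\epsilon$.

**Random sections.** Choose coordinates in which $u$ is the first basis vector. Let $G$ be a $(d-1)\times k$ matrix of independent standard Gaussians, and define
$$\Gamma:\mathbb R^{1+k}\to\mathbb R^d,\qquad \Gamma(s,z)=(s,\,Gz/\sqrt k).$$
Let $Z=(s,z)$, where $s\sim N(0,1)$ and $z$ is independent and uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. The *section* is the classification problem with marginal $P_Z$ and label mean $f_G(Z)=f(\Gamma Z)$. Its Bayes classifier and excess risk are
$$a^*=\frac{\Gamma^\top w^*}{\|\Gamma^\top w^*\|},\qquad R_G(a)=\mathbb E_Z\big[|f_G(Z)|\,\mathbf 1\{(a\cdot Z)(a^*\cdot Z)<0\}\big].$$
Here $\mathbb E_Z$ integrates over $Z$ with $G$ fixed. We write $e_0=(1,0,\dots,0)\in\mathbb R^{1+k}$, so that $\Gamma e_0=u$. Finally, $L_0$ is a sufficiently large absolute integer constant.

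## 4 Dimension-free upper bounds

Our main result is the following.

**Theorem 1.** *Fix a unit vector $u$ and $\epsilon,\delta\in(0,1/2]$. Let $\theta=\theta(u,w^*)$ and $\varphi=\varphi(u,w^*)$. With probability at least $1-\delta$, Algorithm 1 has both of the following properties.*

*(a) If it stops, its output satisfies*
$$|\widehat\varphi-\varphi|\le\tfrac1{100}\big(\epsilon+\min\{|\varphi|,\theta\}\big).$$

*(b) If (1) holds with $\alpha\in[0,1)$ and $\mu>0$, it stops after*
$$\widetilde O\big(\mu^{-2}\epsilon^{-2\alpha/(1-\alpha)}\big)$$
*queries. The notation hides a factor $C_\alpha\ln^{C_\alpha}(1/(\mu\epsilon\delta))$ and no dependence on $d$.*

In particular, $\operatorname{sgn}\widehat\varphi$ solves the local correction problem. If $u$ is read as a classifier, then $\pi/2-\widehat\varphi$ estimates its angle to $w^*$. Part (a) does not require the TNC.

### 4.1 The algorithm

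The algorithm draws a section and tries to learn it. It keeps only labels confirmed by repetition, and it shrinks its search region only when those labels justify doing so. When it cannot proceed, it restarts with a larger budget.

**Algorithm 1** (input $u,\epsilon,\delta$). For rounds $i=1,2,\dots$:

1. Set $\lambda=2^{-i}$, $L=L_0+\lceil4\ln(1/(\epsilon\delta\lambda))\rceil$ and $k=L^{40}$. Draw $G$. Set $\widehat a=e_0$ and $r=4$.
2. While $r>\epsilon/k$, perform the following *stage*.
   - (i) For each $h\in\{1,\frac12,\frac14,\dots,\lambda\}$, draw $h/\lambda$ points from $P_Z$ conditioned on the band $B=\{|\widehat a\cdot Z|\le kr\}$.
   - (ii) For each such point, query $\Gamma Z$ exactly $16L/h^2$ times. If the mean label $\bar y$ has $|\bar y|\ge h/2$, record the constraint $\operatorname{sgn}(\bar y)\,a\cdot Z\ge0$.
   - (iii) Let $\mathcal C$ be the cone defined by this stage's constraints. Choose a unit vector $a'\in\mathcal C$ and an orthonormal basis $v_1,\dots,v_k$ of its orthogonal complement. Test whether $|a\cdot v_j|\le\frac{r}{2\sqrt k}\,a\cdot a'$ for all $a\in\mathcal C$ and all $j$.
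   - (iv) If $\mathcal C=\{0\}$ or the test fails, go to the next round. Otherwise set $\widehat a\gets a'$ and $r\gets r/2$.
3. Output $\widehat\varphi=\varphi(e_0,\widehat a)$ and stop.

The only optimization required is linear programming in dimension $k+1$.

### 4.2 Proof sketch of Theorem 1

Learning in dimension $k+1$ costs $\operatorname{poly}(k)\,\mu^{-2}\epsilon^{-2p}$ queries, provided that the section satisfies the TNC. The whole difficulty is to prove this for polylogarithmic $k$. We do so for an arbitrary weight function.

**Theorem 2.** *Let $c_1=10^{-4}$. Let $g:\mathbb R^d\to[0,1]$, let $w^*$ be a unit vector, and let $r,m\in(0,1]$. Let $L\ge L_0$ and $k\ge L^{40}$ be integers with $rm\ge e^{-L/2}$. Suppose that*
$$\mathbb E\big[g(X)\mathbf 1\{w\cdot X<0\}\big]\ge m\quad\text{whenever }\theta(w,w^*)\ge c_1r/L.$$
*Then, with probability at least $1-e^{-L}$ over $G$,*
$$\mathbb E_Z\big[g(\Gamma Z)\mathbf 1\{a\cdot Z<0\}\big]\ge c_1m/L\quad\text{whenever }\theta(a,a^*)\ge r.$$

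To apply the theorem, take $g(x)=\frac12(|f(x)|+|f(-x)|)\mathbf 1\{w^*\cdot x>0\}$. Since $X$ and $Z$ are symmetric, the two expectations equal $R(w)/2$ and $R_G(a)/2$. Thus (1) passes to the section at scale $r$, with $\mu$ replaced by $\mu(c_1/L)^{2+p}$.

Suppose that Theorem 2 failed. The section would then often contain a halfspace $a(G)$ of very small weight. We show that the dependence of $a$ on $G$ cannot help, by splitting $a$ into the restriction of one fixed vector and a residual. In the next two lemmas, $L\ge L_0$, $k\ge L^{40}$, $\tau=e^{-L}$ and $K=3L^4$, and $P$ is the law of $G$.

**Lemma 1.** *Let $P(\mathcal E)\ge e^{-L}$, and let $a=a(G)$ be a measurable unit vector on $\mathcal E$. There are a deterministic $w\in\mathbb R^d$ with $\|w\|\le2$, and a probability measure $Q$ on $\mathcal E$ with $dQ/dP\le e^K$, such that*
$$b=a-\Gamma^\top w,\qquad\beta=\frac{b}{\sqrt{\|b\|^2+\tau^2}}$$
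*satisfy*
$$\mathbb E_Q(\beta\cdot\Gamma^\top v)^2\le5\|v\|^2/L^3\quad\text{for every }v\in\mathbb R^d. \tag{3}$$

So the residual is nearly orthogonal to the restriction of every fixed vector. The next lemma shows that it must then be negative on a fair share of every fixed set, even a very small one.

**Lemma 2.** *In the setting of Lemma 1, fix $H:\mathbb R^d\to[0,1]$ with $\bar H=\mathbb EH(X)\ge e^{-L}$. With $Q$-probability at least $0.9$, we have $\mathbb E_ZH(\Gamma Z)\ge\bar H/2$ and, if $\|b\|\ge\tau$, also*
$$\mathbb E_Z\Big[H(\Gamma Z)\,\mathbf 1\Big\{b\cdot Z\le-\frac{\|b\|}{30\sqrt L}\Big\}\Big]\ge\frac{\bar H}{3600L}.$$

Since $a\cdot Z=w\cdot\Gamma Z+b\cdot Z$, the halfspace $a$ inherits a $c/L$ share of the weight of a fixed halfspace of $\mathbb R^d$. This is the desired contradiction. Complete proofs are in Appendices A and B.

### 4.3 Extension to random test points

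A point drawn from $P_X$ has margin of order $d^{-1/2}$, so applying Theorem 1 to it directly would bring back the dimension. We avoid this by making the test point part of the random matrix. The proof is in Appendix A.

**Corollary 1.** *Suppose (1) holds. Given $X\sim P_X$ and $\epsilon,\delta\in(0,1/2]$, a query synthesis algorithm that knows neither $\alpha$ nor $\mu$ outputs $\operatorname{sgn}(w^*\cdot X)$ after $\widetilde O(\mu^{-2}\epsilon^{-2p})$ queries, with probability at least $1-\epsilon-\delta$.*

## 5 Lower bounds

Say that an algorithm is *$(\epsilon,\delta)$-correct* if it solves local correction with probability at least $1-\delta$, for every $u$ and every distribution satisfying (1). It may know $\alpha$ and $\mu$. The first bound shows that Theorem 1 is optimal up to polylogarithmic factors.

**Theorem 3.** *Fix $\alpha\in[0,1)$. There is $c=c(\alpha)>0$ such that, for all $d\ge2$, $\mu\le c$, $\epsilon\le1/2$ and $\delta<1/4$, every $(\epsilon,\delta)$-correct query synthesis algorithm with budget $T$ has*
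$$T\ge c\,\mu^{-2}\epsilon^{-2p}\ln\frac1{4\delta}.$$

The second shows that a stream-based algorithm gains almost nothing by aiming at one label.

**Theorem 4.** *Fix $\alpha\in[0,1)$ and $\zeta\in(0,1)$. There are $c>0$ and $d_0$, depending only on $\alpha$ and $\zeta$, such that the following holds for $d\ge d_0$, $\mu\le c$ and $\epsilon\le1/2$. Every $(\epsilon,1/3)$-correct stream-based algorithm that sees at most $\exp(d^c)$ points and requests at most $T$ labels has*
$$T> d^{1-\zeta}\mu^{-2}\epsilon^{-2p}.$$

### 5.1 Proof sketch of Theorem 4

Let $u$ be the second basis vector and let $w^*$ be proportional to $(1,\pm2\epsilon,2\epsilon v)$, where $v$ is a random unit vector. We make the labels pure noise in a band around $\{x_1=0\}$. Because of $v$, the Bayes hyperplane leaves this band, and so (1) can still hold.

Outside the band, we adjust the bias so that its low-degree Hermite components reveal neither $v$ nor the sign. The remaining components nearly cancel when averaged over the posterior of $v$. Hypercontractivity shows that a stream of moderate length offers no point at which they are large. The complete proof is in Appendix C.

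## 6 Discussion and remarks

**Connection to halfspace depth.** Apply Theorem 2 with $r=1$ and $w^*=\pm u$. Suppose a set has Gaussian measure at least $m$ in every homogeneous halfspace. Then, with high probability, its section has measure $\Omega(m/\log(1/m))$ in every homogeneous halfspace, already for $k=\operatorname{polylog}(1/m)$.

Logarithmic $k$ is necessary. The set $\{|x_2|\ge A\}$ has $\log(1/m)\asymp A^2$ for $A\geq 1$, whereas the second coordinate of $\Gamma Z$ is bounded by the norm of a row of $G$, which is about $\sqrt k$.

**Connection to stopping rules.** Noise-adaptive margin-based learning takes a budget as input and returns no certificate of accuracy. For an angular target $\epsilon$, Theorem 1 provides one for any learner. Run Algorithm 1 on the learner's output and accept if $\pi/2-\widehat\varphi\le0.9\epsilon$. Except with probability $\delta$, this rejects every output at angle above $\epsilon$ and accepts every output at angle below $\epsilon/2$. The cost of the check does not depend on $d$.

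**Future work.** We have not optimized the powers of $L$, and the present constants are not practical. It would be interesting to know whether $k=O(\log(1/m))$ suffices in Theorem 2. We also leave open whether Theorem 1 extends to log-concave marginals, and whether Theorem 4 extends to pools.

## References

Amireddy, P.; Behera, A. R.; Paraashar, M.; Srinivasan, S.; and Sudan, M. 2024. Local correction of linear functions over the Boolean cube. arXiv:2403.20305.

Backurs, A.; Blum, A.; and Gupta, N. 2020. Active local learning. *COLT*.

Balcan, M.-F.; Blais, E.; Blum, A.; and Yang, L. 2012. Active property testing. *FOCS*.

Balcan, M.-F.; Broder, A.; and Zhang, T. 2007. Margin based active learning. *COLT*.

Balcan, M.-F., and Long, P. 2013. Active and passive learning of linear separators under log-concave distributions. *COLT*.

Blum, M.; Luby, M.; and Rubinfeld, R. 1993. Self-testing/correcting with applications to numerical problems. *JCSS* 47.

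Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. 1989. Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36.

Castro, R., and Nowak, R. 2008. Minimax bounds for active learning. *IEEE Trans. Inf. Theory* 54.

De, A.; Mossel, E.; and Neeman, J. 2021. Robust testing of low-dimensional functions. *STOC*.

Diakonikolas, I.; Kane, D.; Kontonis, V.; Tzamos, C.; and Zarifis, N. 2022. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*.

Diakonikolas, I.; Kane, D.; and Ma, M. 2024. Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*.

Diakonikolas, I.; Kane, D.; and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *JMLR* 16.

Kääriäinen, M. 2006. Active learning in the non-realizable case. *ALT*.

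Klartag, B., and Regev, O. 2011. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Matulef, K.; O'Donnell, R.; Rubinfeld, R.; and Servedio, R. 2010. Testing halfspaces. *SIAM J. Comput.* 39.

Nelson, E. 1973. The free Markoff field. *J. Funct. Anal.* 12.

Raz, R. 1999. Exponential separation of quantum and classical communication complexity. *STOC*.

Sharma, D. 2026. When can unlabeled data pools replace membership queries? arXiv:2610.41001.

Wang, Y., and Singh, A. 2016. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. *AAAI*. arXiv:1406.5383.

Zhang, C., and Chaudhuri, K. 2014. Beyond disagreement-based agnostic active learning. *NIPS*.

Zhang, C., and Li, Y. 2021. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*.

## Appendix A. Proof of Theorem 1

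The appendices use the following standard facts.

- **(F1)** For a unit vector $a$, the variable $a\cdot Z$ has density at most $1$, and $\Pr(|a\cdot Z|>t)\le2e^{-t^2/2}$. Indeed, a coordinate of $z$ has density at most $(2\pi)^{-1/2}$, and its even moments are at most the Gaussian ones.
- **(F2)** $\Pr(|\chi^2_k/k-1|>0.01)\le2e^{-ck}$. Hence, for fixed $v\neq0$, we have $\|\Gamma^\top v\|/\|v\|\in[0.99,1.01]$ except with probability $2e^{-ck}$.
- **(F3)** (Blumer et al. 1989) For a family of VC dimension at most $V$ and $t\ge8$, a sample of $n$ independent points meets every member of probability at least $t/n$, except with probability $2(2n+1)^V2^{-t/2}$.
- **(F4)** (Nelson 1973) Let $W=\sum_jW_j$ be a polynomial of a standard Gaussian vector, split by Hermite degree. Then $\|W\|_{L^q}^2\le\sum_j(q-1)^j\|W_j\|_{L^2}^2$ for $q\ge2$. This also holds for $W$ with values in a Euclidean space, because the Ornstein–Uhlenbeck operator is an averaging operator.
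- **(F5)** If $F_j$ has pure Hermite degree $j$ and $X,X'$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb E[F_j(X)F_j(X')]=\rho^j\|F_j\|_{L^2}^2$.

Fix a round. It has at most $L$ stages and at most $L$ values of $h$, and $e^{-L/2}\le(\epsilon\delta\lambda)^2$. Each stage draws at most $2/\lambda$ points and makes at most $32L/\lambda^2$ queries.

**Correctness.** By Hoeffding's inequality, each point satisfies $|\bar y-f_G(Z)|<h/2$ except with probability $2e^{-2L}$. So all points of the round do, except with probability $e^{-L}$. In that case $a^*$ satisfies every recorded constraint, and every point with $|f_G(Z)|\ge h$ produces a constraint.

A passed test gives $a^*\cdot a'>0$ and $\tan\theta(a^*,a')\le r/2$. Thus $\theta(\widehat a,a^*)\le r$ throughout the round. An output is therefore within $\epsilon/k$ of $\varphi_G=\varphi(e_0,a^*)$.

We have $\tan\varphi_G=\chi^{-1}\tan\varphi$, where $k\chi^2$ is $\chi_k^2$-distributed. By (F2), both $\chi$ and $\chi^{-1}$ lie in $[0.99,1.01]$ except with probability $e^{-L}$. Concavity gives $|\arctan(tx)-\arctan x|\le|t-1|\arctan x$ for $t,x>0$. Apply this to $|\varphi|$, and also to $\theta$ when $\theta<\pi/2$. It yields $|\varphi_G-\varphi|\le0.01\min\{|\varphi|,\theta\}$, which proves the bound in (a).

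**Termination.** Call the round *sufficient* if
$$R(w)\ge\lambda k^6\,\theta(w,w^*)\quad\text{whenever }\theta(w,w^*)\ge\epsilon/k^3. \tag{4}$$
Consider a stage of a sufficient round, and put $\varrho=r/k\in[\epsilon/k^2,4/k]$. Apply Theorem 2 at scale $\varrho$, with the weight $g$ of Section 4.2 and $m=c_1\lambda k^6\varrho/(2L)$. Its hypothesis holds by (4), which also forces $m\le1$. Moreover $\varrho m\ge\lambda\epsilon^2\ge e^{-L/2}$. So, except with probability $e^{-L}$,
$$R_G(a)\ge2c_1m/L\ge2\lambda k^4r\quad\text{for all unit }a\text{ with }\theta(a,a^*)=\varrho.$$

For such $a$, let $D_a=\{(a\cdot Z)(a^*\cdot Z)<0\}$. On $D_a$ we have $|a^*\cdot Z|\le\varrho\|Z\|$, and hence $|\widehat a\cdot Z|\le2r\|Z\|$. Therefore
$$\Pr(D_a\setminus B)\le\Pr(\|Z\|>k/2)\le2e^{-k}\le\lambda k^4r.$$
Since $\Pr(B)\le2kr$ by (F1), we obtain $\mathbb E_Z[|f_G|\mathbf 1_{D_a}\mid B]\ge\lambda k^3/2$. Now $|f_G|\le\lambda+\sum_hh\,\mathbf 1\{|f_G|\ge h\}$, so some $h$ satisfies
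$$\Pr\big(D_a\cap\{|f_G|\ge h\}\mid B\big)\ge k^2\lambda/h.$$

For fixed $h$, the sets $D_a\cap\{|f_G|\ge h\}$ have VC dimension at most $k+1$. Apply (F3) with $n=h/\lambda$ and $t=k^2$. Except with probability $e^{-L}$ over the whole round, every such $a$ is excluded from $\mathcal C$ by a recorded constraint. That constraint also excludes $-a^*$.

The cone $\mathcal C$ is convex and contains $a^*$, so all its nonzero vectors are within angle $\varrho$ of $a^*$. They are then within $2\varrho$ of $a'$. As $\tan(2\varrho)\le r/(2\sqrt k)$, the test passes. Hence a sufficient round ends with an output.

The exceptional events of round $i$ have total probability at most $(L+3)e^{-L}\le e^{-L/2}\le\delta4^{-i}$. These bounds sum to less than $\delta$.

Under (1), a round is sufficient as soon as $\lambda k^{6+3p}\le\mu\epsilon^p$. The first round with this property has $L=O_\alpha(\ln(1/(\mu\epsilon\delta)))$ and $1/\lambda\le2k^{6+3p}/(\mu\epsilon^p)$. At most $CL^2/\lambda^2$ queries are made by the end of that round, which proves (b). ∎

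**Proof of Corollary 1.** Fix any $u$ and write the test point as $X=(X_1,X')$. In every round, use $X'$ as the first column of $G$. Then $X=\Gamma Z_0$ for $Z_0=(X_1,\sqrt k,0,\dots,0)$. On stopping, output $\operatorname{sgn}(\widehat a\cdot Z_0)$.

Each $G$ is still a standard Gaussian matrix, and the union bound above did not use independence between rounds. Add $\{|X_1|>k/2\}$, of probability at most $e^{-L}$, to the exceptional events of each round. Their total probability remains below $\delta$. Outside these events, a wrong output implies
$$|w^*\cdot X|\le1.01\,|a^*\cdot Z_0|\le1.01\,\epsilon\|Z_0\|/k\le\epsilon,$$
which has probability at most $\epsilon$. ∎

## Appendix B. Proof of Theorem 2

Let $\mathcal E$ be the event that the conclusion fails, and suppose $P(\mathcal E)>e^{-L}$. The weight $\mathbb E_Z[g(\Gamma Z)\mathbf 1\{a\cdot Z<0\}]$ is continuous on the unit sphere. Searching a countable dense set gives a measurable unit vector $a(G)$ on $\mathcal E$, with $\theta(a,a^*)>r$ and weight below $c_1m/L$. Take $w,b,Q$ from Lemma 1, so that
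$$a\cdot Z=w\cdot\Gamma Z+b\cdot Z.$$
We find $G\in\mathcal E$ for which the weight is at least $m/(7200L)$, a contradiction.

**Case 1: $w$ is at distance at least $r/8$ from the ray $\mathbb R_+w^*$.** Then $\|w\|\ge r/8$. Also $\theta(w,w^*)\ge r/16$, since $\|w\|\le2$. Put
$$H(x)=g(x)\mathbf 1\{w\cdot x<-3\tau\sqrt L\}.$$
The hypothesis gives $\bar H\ge m-24\tau\sqrt L/r\ge m/2$. Choose $G$ satisfying the conclusion of Lemma 2.

If $\|b\|\ge\tau$, the weight is at least $\bar H/(3600L)$. If $\|b\|<\tau$, then by (F1), $|b\cdot Z|\le3\tau\sqrt L$ except with probability $2e^{-4L}$. The weight is then at least $\bar H/2-2e^{-4L}\ge m/8$.

**Case 2: $\|w-tw^*\|<r/8$ for some $t\ge0$.** By (F2) and $dQ/dP\le e^K$, we have $\|\Gamma^\top(w-tw^*)\|\le r/4$ with $Q$-probability at least $0.9$. The distance from $a$ to $\mathbb R_+a^*$ is at least $\sin r\ge r/2$. On that event, therefore, $\|b\|\ge r/4\ge\tau$.

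Choose a unit vector $v\perp w^*$ with $v\cdot w\ge0$, and put $\widetilde w=w+\frac r{360L}v$. Then $\|\widetilde w\|\le3$ and $v\cdot\widetilde w\ge r/(360L)$, so $\theta(\widetilde w,w^*)\ge r/(1080L)$. Put
$$H(x)=g(x)\mathbf 1\{\widetilde w\cdot x<0,\ |v\cdot x|\le3\sqrt L\}.$$
Again $\bar H\ge m/2$. Choose $G$ in the event above that also satisfies the conclusion of Lemma 2. Wherever $H(x)>0$,
$$w\cdot x<\frac r{120\sqrt L}\le\frac{\|b\|}{30\sqrt L}.$$
Thus the weight is at least $\bar H/(3600L)$. ∎

### B.1 Proofs of technical lemmas in Section 4.2

We use repeatedly that $dQ/dP\le e^K$ implies
$$\mathbb E_Q|W|\le(\mathbb E_Q|W|^K)^{1/K}\le e\,\|W\|_{L^K(P)}. \tag{5}$$

**Proof of Lemma 1.** Let $q=L^3$. For $w\in\mathbb R^d$, define
$$\sigma_w^2=\|a-\Gamma^\top w\|^2+\tau^2,\qquad\Psi(w)=\mathbb E_P\big[\mathbf 1_{\mathcal E}\,\sigma_w^{-2q}\big].$$
Since $\sigma_w\ge\tau$, we may differentiate twice under the expectation. As $\|w\|\to\infty$, we have $\|\Gamma^\top w\|\to\infty$ in probability, and so $\Psi(w)\to0$. Thus $\Psi$ has a maximizer $w$. Define $Q$ by $dQ/dP\propto\mathbf 1_{\mathcal E}\sigma_w^{-2q-2}$.

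We have $\Psi(w)\ge\Psi(0)\ge e^{-L}2^{-q}$. By Jensen's inequality, the normalizing constant of $Q$ is at least $\Psi(w)^{1+1/q}\ge e^{-2L}2^{-q-1}$. Hence
$$dQ/dP\le e^{2L}(2/\tau^2)^{q+1}\le e^K.$$

The second derivative of $\sigma_w^{-2q}$ in direction $v$ is
$$2q\,\sigma_w^{-2q-2}\big(2(q+1)(\beta\cdot\Gamma^\top v)^2-\|\Gamma^\top v\|^2\big).$$
At a maximizer, its integral over $\mathcal E$ is nonpositive. Using (5) and $\|\chi_k^2/k\|_{L^K}\le1+2K/k\le3$, we get
$$2(q+1)\,\mathbb E_Q(\beta\cdot\Gamma^\top v)^2\le\mathbb E_Q\|\Gamma^\top v\|^2\le9\|v\|^2.$$
This proves (3).

Finally, suppose $w\neq0$ and put $y=\Gamma^\top w/\|w\|$. By (F2) and (3), some $G\in\mathcal E$ has $\|y\|\in[0.99,1.01]$ and $|\beta\cdot y|\le0.01$. For this $G$,
$$0.98\|w\|\le\|w\|\|y\|^2=a\cdot y-b\cdot y\le1.01+0.01\,(2+1.01\|w\|).$$
Hence $\|w\|\le2$. ∎

Lemma 2 rests on a computation of the first two moments of a sectioned function. For a $k\times k$ matrix $A$, write $A^\circ=A-(\operatorname{tr}A/k)I$.

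**Lemma 3.** *Let $dQ/dP\le e^K$, and let $F:\mathbb R^{d-1}\to[0,1]$ have Gaussian mean $\bar F\ge e^{-L}$. Put $U_0=1$, $U_1=z$, $U_2=zz^\top-I$ and*
$$V^\ell=\bar F^{-1}\,\mathbb E_z\big[F(Gz/\sqrt k)\,U_\ell\big].$$
*There are a deterministic vector $v$ with $\|v\|\le3\sqrt L$, and a deterministic symmetric matrix $M$ with $\|M\|_{\mathrm F}\le2L$, such that each of*
$$|V^0-1|,\qquad\Big\|V^1-\frac{G^\top v}{\sqrt k}\Big\|,\qquad\Big\|V^2-\frac{2}{k+2}(G^\top MG)^\circ\Big\|_{\mathrm F}$$
*has $Q$-expectation at most $C/L^2$.*

*Proof.* Let $F/\bar F=\sum_jF_j$ be the Hermite decomposition. Hölder's inequality and (F4) give
$$\|F_j\|_{L^2}^2\le\|F/\bar F\|_{L^{L/(L-1)}}\|F_j\|_{L^L}\le\bar F^{-1/L}L^{j/2}\|F_j\|_{L^2}.$$
So $\|F_j\|_{L^2}\le eL^{j/2}$. Write $F_1(x)=v\cdot x$ and $F_2(x)=x^\top Mx-\operatorname{tr}M$. Since $\|F_1\|_{L^2}=\|v\|$ and $\|F_2\|_{L^2}^2=2\|M\|_{\mathrm F}^2$, the bounds on $v$ and $M$ follow.

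The degree-$j$ Hermite component of $V^\ell$, as a function of $G$, is $V_j^\ell=\mathbb E_z[F_j(Gz/\sqrt k)U_\ell]$. Let $\rho=z\cdot z'/k$ for an independent copy $z'$ of $z$. The inner product of $U_\ell(z)$ and $U_\ell(z')$ is $1$, $k\rho$ or $k^2\rho^2-k$ for $\ell=0,1,2$. By (F5), $V_j^\ell=0$ when $j+\ell$ is odd. When $j+\ell$ is even,
$$\mathbb E_P\|V_j^\ell\|^2\le\|F_j\|_{L^2}^2\,k^\ell\,\mathbb E\rho^{j+\ell},\qquad\mathbb E\rho^{j+\ell}\le\Big(\frac{j+\ell}k\Big)^{(j+\ell)/2}. \tag{6}$$

Also $V_0^2=0$. The components $V_0^0,V_1^1,V_2^2$ are exactly the terms subtracted in the statement. For the last one, use
$$\mathbb E_z[(z^\top Az)zz^\top]=\tfrac k{k+2}\big(2A+(\operatorname{tr}A)I\big)$$
for symmetric $A$. It remains to bound the components with $j\ge\ell+2$.

For $\ell+2\le j\le2K$, we have $j-\ell\ge j/2$ and $j+\ell\le3j/2$. By (5), (F4) and (6),
$$\mathbb E_Q\|V_j^\ell\|\le e^2\big(K^{1/2}L^{1/2}(3K)^{3/8}k^{-1/8}\big)^j\le(C/L)^j.$$
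These terms sum to at most $C/L^2$.

For the rest, orthogonality and (6) give
$$\mathbb E_Q\Big\|\sum_{j>2K}V_j^\ell\Big\|^2\le e^K\,\bar F^{-2}\,k^2(2K/k)^K\le e^{-K}.\qquad∎$$

**Proof of Lemma 2.** Apply Lemma 3 to $F(x')=\mathbb E_sH(s,x')$. Then $\bar F=\bar H$ and $\mathbb E_ZH(\Gamma Z)=\bar HV^0$. Write $\beta=(\beta_0,\beta')$. By (3),
$$\mathbb E_Q|\beta_0|\le CL^{-3/2},\qquad\mathbb E_Q\big|\beta'\cdot G^\top v\big|/\sqrt k\le C/L. \tag{7}$$

Next, split $M=M_1+M_2$, where $M_1$ carries the eigenvalues of absolute value above $L^{-1/2}$. The absolute eigenvalues of $M_1$ sum to at most $\sqrt L\,\|M\|_{\mathrm F}^2\le4L^{5/2}$. For each unit eigenvector $v_i$, use (3) and $\mathbb E_Q\|G^\top v_i\|^2\le9k$. This gives
$$\mathbb E_Q\big|\beta'^\top(G^\top M_1G)^\circ\beta'\big|/k\le4L^{5/2}(5L^{-3}+9/k)\le C/\sqrt L. \tag{8}$$

For a fixed unit vector $y$, we have $y^\top G^\top M_2Gy-\operatorname{tr}M_2=\sum_i\lambda_i(\xi_i^2-1)$. Here $\lambda_i$ are the eigenvalues of $M_2$, and under $P$ the $\xi_i$ are independent standard Gaussians. By Bernstein's inequality, this sum has absolute value at most $C(L\sqrt k+k/\sqrt L)$ except with probability $2e^{-4k}$. A union bound over a $1/4$-net of size $9^k$ gives
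$$\|(G^\top M_2G)^\circ\|_{\mathrm{op}}/k\le C/\sqrt L \tag{9}$$
except with $P$-probability $2e^{-k}$, and hence except with $Q$-probability $2e^{K-k}$.

By Markov's inequality, with $Q$-probability at least $0.9$, (9) holds and all the quantities in Lemma 3, (7) and (8) are within a constant factor of their bounds. Fix such a $G$. Then $V^0=1+O(L^{-2})$, which proves the first claim.

Let $\nu$ be the probability measure with $d\nu/dP_Z\propto H(\Gamma Z)$. Then
$$\mathbb E_\nu[\beta'\cdot z]=\frac{\beta'\cdot V^1}{V^0}=O(L^{-1}),\qquad
\mathbb E_\nu(\beta'\cdot z)^2-\|\beta'\|^2=\frac{\beta'^\top V^2\beta'}{V^0}=O(L^{-1/2}).$$
Since $d\nu/dP_Z\le2e^L$, (F1) gives
$$\mathbb E_\nu\big[(y\cdot Z)^2\mathbf 1\{|y\cdot Z|>3\sqrt L\}\big]\le e^{-L}\quad\text{for }\|y\|\le1. \tag{10}$$
In particular $\mathbb E_\nu s^2\le10L$, and so $\mathbb E_\nu(\beta_0s)^2=O(L^{-2})$. Thus $S=\beta\cdot Z$ satisfies
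$$\mathbb E_\nu S=O(L^{-1}),\qquad\mathbb E_\nu S^2=\|\beta\|^2+O(L^{-1/2}).$$

If $\|b\|\ge\tau$, then $\|\beta\|^2\in[1/2,1]$. By (10), $\mathbb E_\nu|S|\ge1/(7\sqrt L)$. The negative part of $S$ therefore has mean at least $1/(15\sqrt L)$. By Cauchy–Schwarz,
$$\frac1{30\sqrt L}\le\mathbb E_\nu\Big[|S|\,\mathbf 1\Big\{S\le-\frac1{30\sqrt L}\Big\}\Big]\le\sqrt{2\,\nu\Big(S\le-\frac1{30\sqrt L}\Big)}.$$
So this event has $\nu$-probability at least $1/(1800L)$. On it, $b\cdot Z\le-\|b\|/(30\sqrt L)$. Multiplying by $\mathbb E_ZH(\Gamma Z)\ge\bar H/2$ finishes the proof. ∎

## Appendix C. Proofs of Theorems 3 and 4

In this appendix, $x=(x_1,x_2,x')$, the test point $u$ is the second basis vector, and $t=2\epsilon\le1$. For constants $A\ge2$ and $D$ chosen below, put
$$\Omega=\{|x_1|\ge(A+1)t,\ |x_2|\le1\},\qquad\wp(s)=D\mu\min\{s,1\}^p.$$
We take $\mu$ small enough that $D\mu\le1/3$. For two $\pm1$ variables with means $m_1,m_2\in[-\frac12,\frac12]$, the KL and $\chi^2$ divergences are at most $2(m_1-m_2)^2$.

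**Lemma 4.** *Let $w,w^*$ be unit vectors at angle $\theta$, and let $\mathcal D=\{(w\cdot x)(w^*\cdot x)<0\}$.*

*(i) $\Pr(X\in\mathcal D,\ |X_1|\ge\theta/40,\ |X_2|\le1)\ge\theta/200$.*

*(ii) If the last $d-2$ coordinates of $w^*$ have norm at least $t/2$, then $\Pr(X\in\mathcal D\cap\Omega)\ge c_A\min\{\theta,t\}$, where $c_A>0$ depends only on $A$.*

*Proof.* Let $(w_s)_{0\le s\le\theta}$ be a unit-speed geodesic from $w^*$ to $w$. Let $\gamma_s$ be the standard Gaussian measure on $w_s^\perp$. Polar coordinates in the plane of the geodesic give, for any set $E$,
$$\Pr(X\in\mathcal D\cap E)=\frac1{\sqrt{2\pi}}\int_0^\theta\!\!\int_E|\dot w_s\cdot x|\,d\gamma_s(x)\,ds\ge\frac1{4\sqrt{2\pi}}\int_0^\theta\gamma_s(E)^2\,ds.$$
The inequality holds because $\dot w_s\cdot x$ is standard Gaussian under $\gamma_s$.

(i) For at least half of the values of $s$, the vector $w_s$ makes an angle of at least $\theta/8$ with the first coordinate axis. For these $s$, the variable $x_1$ has standard deviation at least $\theta/10$ under $\gamma_s$, and $x_2$ has standard deviation at most $1$. Hence $\gamma_s(|x_1|\ge\theta/40,\ |x_2|\le1)\ge2/5$, and (i) follows.

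(ii) For $s\le t/4$, the last $d-2$ coordinates of $w_s$ have norm at least $t/4$. The square of this norm is the determinant of the covariance of $(x_1,x_2)$ under $\gamma_s$. So $\operatorname{Var}(x_1\mid x_2)\ge t^2/16$. Therefore $\gamma_s(\Omega)\ge\frac12\Pr(|\xi|\ge4(A+1))$ for $\xi\sim N(0,1)$, and (ii) follows. ∎

**Proof of Theorem 3.** Let $w^\pm$ be proportional to $(1,\pm t,0)$, and let
$$f^\pm(x)=\wp(|x_1|)\,\mathbf 1\{|x_2|\le1\}\operatorname{sgn}(w^\pm\cdot x).$$
By Lemma 4(i), both satisfy (1) when $D=200\cdot40^p$. They give $u$ opposite Bayes labels, with absolute margin at least $\epsilon$.

The two functions differ only where $|x_1|\le t$, and there by at most $2D\mu t^p$. By the chain rule, the transcripts of $T$ queries have KL divergence at most $8TD^2\mu^2t^{2p}$. The two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$, by the Bretagnolle–Huber inequality. The theorem follows. ∎

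**Proof of Theorem 4.** Suppose $T\le d^{1-\zeta}\mu^{-2}\epsilon^{-2p}$. In this proof, constants may depend on $\alpha$ and $\zeta$, and $o(1)$ refers to $d\to\infty$, uniformly in $\mu$ and $\epsilon$. Put
$$q=\lceil16/\zeta\rceil,\qquad\ell=\lceil d^c\rceil,\qquad\rho=d^{-\zeta/4}.$$
The stream has length $N\le e^\ell$. We take $c$ small enough that $2\ell\rho\le d^{-\zeta/8}$ for large $d$.

*Construction.* For $|y|\ge2$, let
$$\psi_y(\xi)=\operatorname{sgn}(\xi+y)+\pi_y(\xi)\mathbf 1\{|\xi|\le1\},$$
where $\pi_y$ is the polynomial of degree below $q$ for which
$$\mathbb E_{\xi\sim N(0,1)}\big[(\psi_y(\xi)-\operatorname{sgn}y)\,\xi^j\big]=0,\qquad0\le j<q. \tag{11}$$
This is a linear system with a fixed positive definite matrix and a right-hand side of size at most $Ce^{-y^2/4}$. So $|\pi_y|\le Ce^{-y^2/4}$ on $[-1,1]$. Choose $A$ so that this bound is at most $1/2$ for $|y|\ge A$.

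For a unit vector $v\in\mathbb R^{d-2}$, define
$$f_v^\pm(x)=\wp(|x_1|)\mathbf 1_\Omega(x)\,\psi_{x_1/t\pm x_2}(v\cdot x'),\qquad f_0(x)=\wp(|x_1|)\mathbf 1_\Omega(x)\operatorname{sgn}x_1.$$
The Bayes vector of $f_v^\pm$ is proportional to $(1,\pm t,tv)$. So $u$ has Bayes label $\pm1$ and absolute margin at least $\epsilon$. Moreover, $\frac12\wp(|x_1|)\le|f_v^\pm|\le\frac12$ almost everywhere on $\Omega$.

Use Lemma 4(i) when $\theta\ge40(A+1)t$, and Lemma 4(ii) otherwise. Both give $R(w)\ge c_A'\,\theta\,\wp(\theta/40)$. Hence (1) holds for $D=40^p/c_A'$.

Fix the sign and draw $v$ uniformly. It suffices to show that the law of the transcript is within $o(1)$ in total variation of its law $\mathbb P_0$ under $f_0$. Since $\mathbb P_0$ does not depend on the sign, the algorithm then errs with probability at least $1/2-o(1)$ on some instance.

*Truncation.* Let $\Delta_v=(f_v^\pm-f_0)\mathbf 1\{|x_1|\le\ell t\}$. Replacing $f_v^\pm$ by $f_0+\Delta_v$ changes the law of the fully labeled stream by at most $CNe^{-(\ell-1)^2/4}=o(1)$ in total variation. We make this replacement. Let $\mathbb P_v$ be the resulting law of the transcript, and let $\bar{\mathbb P}$ be its average over $v$.

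We have $|\Delta_v|\le\Lambda:=3D\mu(\ell t)^p$. For small $c$ and large $d$,
$$T\Lambda^2\le d^{1-3\zeta/4}.$$

*The posterior stays spread out.* Let $\Pi_i$ be the posterior of $v$ after $i-1$ labels, or the final posterior if fewer labels are requested. Unlabeled points do not change it. Set
$$\kappa_{i,j}=\iint|v\cdot v'|^j\,d\Pi_i(v)\,d\Pi_i(v').$$
Two independent draws from $\Pi_i$ have the same joint law as the true $v$ and one draw $v'$ from $\Pi_i$.

If the transcript were drawn from $\mathbb P_0$, then $v'$ would be independent of $v$. The event $|v\cdot v'|>\rho$ would then have probability at most $2e^{-(d-2)\rho^2/2}$. Conditioning on one label at a time gives $\mathbb E_0(d\mathbb P_v/d\mathbb P_0)^2\le e^{2T\Lambda^2}$. By Cauchy–Schwarz, the true probability of the event is at most
$$2\exp\big(T\Lambda^2-(d-2)\rho^2/4\big)\le e^{-d\rho^2/8}.$$
With $J=q+\ell$, it follows that
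$$\mathbb E\kappa_{i,j}\le\rho^j+e^{-d\rho^2/8}\le2\rho^j\qquad(j\le J). \tag{12}$$

*Each label reveals little.* Let $\bar\Delta_i=\int\Delta_v\,d\Pi_i(v)$, and let $x^{(i)}$ be the $i$-th queried point. The chain rule gives
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le2\sum_{i\le T}\mathbb E\,\bar\Delta_i(x^{(i)})^2,$$
where a request that is never made contributes zero. Condition on the transcript up to label $i-1$. Then $x^{(i)}$ is one of at most $N$ fresh Gaussian points, so its law is at most $N$ times the Gaussian measure.

Fix $(x_1,x_2)$ and expand $\bar\Delta_i$ in Hermite polynomials of $x'$. By (11), the components of degree below $q$ vanish. By (F5), the degree-$j$ component has squared norm at most $b_j^2\kappa_{i,j}$. Here $b_j$ are the Hermite coefficients of $\Delta_v$ as a function of $v\cdot x'$, and $\sum_jb_j^2\le\Lambda^2$.

Split the expansion at degree $J$. Bound the low part by Hölder's inequality and (F4) with exponent $2\ell$, and bound the high part in $L^2$. The conditional expectation of $\bar\Delta_i(x^{(i)})^2$ is then at most
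$$2N^{1/\ell}\Lambda^2\sum_{j=q}^J(2\ell)^j\kappa_{i,j}+2N\Lambda^2\kappa_{i,J}.$$
By (12) and $N\le e^\ell$, this has expectation at most $C\Lambda^2(2\ell\rho)^q\le C\Lambda^2d^{-2}$. Therefore $\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le CT\Lambda^2d^{-2}=o(1)$, and Pinsker's inequality completes the proof. ∎

## Appendix D. Proof of Proposition 1

(a) Let $f(x)=\operatorname{sgn}(w^*\cdot x)\mathbf 1\{|\varphi(x,w^*)|\le\varphi_0\}$. A separator at angle at most $\varphi_0$ from $w^*$ disagrees with it only at points of absolute margin at most $\varphi_0$. Disagreement regions grow along geodesics from $w^*$. Hence, with $\theta=\theta(w,w^*)$,
$$R(w)\ge\min\{\theta,\varphi_0\}/\pi\ge\varphi_0\,\theta^{1+p}/\pi^{2+p}.$$

(b) Let $f(x)=\operatorname{sgn}(w^*\cdot x)\,|2\varphi(x,w^*)/\pi|^p$. Then (2) holds with equality, whereas
$$R(-w^*)=\mathbb E|f(X)|\le\mathbb E\big[|w^*\cdot X|^p/\|X\|^p\big]\le C_\alpha d^{-p/2}.\qquad∎$$
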